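# Selecting Spectral Memory at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When polar gradient memories are fitted and selected on the same noisy observation, the known oracle inequality contains an uncontrolled selection response and excludes square matrices. We remove both limitations. For $N$ memories of $m\times r$ gradients, a single selector competes with every memory path of $K$ runs, including paths chosen in hindsight. Its leading constant is one, and its excess loss is $O(\sigma\sqrt{VKT\log N})$, in expectation and with high probability. No bound on the signal or its spectrum is required. The parameter $V$ is of order $r$ when $m\ge r+2$ and $m/r$ is bounded away from one, and it is $O(r\log(erT))$ for every shape. A lower bound determines the minimax rate up to constants in the first case and up to the square root of a logarithm in general. The dependence $\sigma\sqrt{rKT}$ is necessary even for choosing between the current gradient and one exponential moving average.

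## 1 Introduction

An orthogonalized update depends on how much gradient history enters its polar factor. The best amount can change over time, and it must be inferred from the same gradients that are being averaged. We use the model of *Selecting Spectral Memory from the Original Gradient* (Anonymous, 2027), called the source paper below:

$$G_t=S_t+\sigma Z_t\in\mathbb R^{m\times r},\qquad \mathcal D(S,P)=\|S\|_*-\langle S,P\rangle,\quad \|P\|_{\rm op}\le1. \tag{1}$$

The learner knows $\sigma>0$ and sees $G_t$ before acting. The noise $Z_t$ has independent standard Gaussian entries and is independent of the past $\mathcal F_{t-1}$. The candidates are

$$A_{t,i}=\operatorname{polar}(B_{t,i}+a_{t,i}G_t),\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{2}$$

The unknown signal $S_t$, the known offsets $B_{t,i}$ and the known gains $a_{t,i}>0$ are $\mathcal F_{t-1}$-measurable.

For $m>r$, Theorem 3 of the source paper bounds the expected excess loss of an exponentially weighted mixture, against a deterministic index path with $K$ constant runs, by

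$$C_K\,\mathbb E[\eta_T^{-1}]+\mathbb E\sum_t\Big[\sigma^2\eta_t\chi_t-\frac{\mathrm{KL}(q_t\|\pi_t)}{\eta_t}\Big]. \tag{3}$$

Here $C_K\asymp K\log N+(K-1)\log T$, the temperature is $\eta_t$, the prior and posterior weights are $\pi_t,q_t$, and $\chi_t$ is the response of the weights to $G_t$. That paper leaves the size of the last sum undetermined. It obtains no universal rate for fitted memories, and its lower bound concerns a fixed library without switches.

We control selection through exponential moments of the score errors, so the weights never have to be differentiated.

**Contributions.** We construct polar scores with Gaussian-type exponential moments, uniformly in the signal and the memory (Theorem 2). For square matrices this requires identifying and estimating a rank-boundary term (Lemma 1). These scores give a realized-loss oracle with an explicit remainder that grows as $\sqrt K$, without knowledge of $K$ (Theorem 3). They also bound the summands of (3) for the source algorithm itself (Corollary 4). Theorem 5 supplies lower bounds for every shape, bank size and switch budget, and for moving averages in particular.

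**Relation to SURE and aggregation.** Aggregation without splitting is well understood for affine estimators (Dalalyan & Salmon, 2012; Bellec, 2018; Peng, 2026). Bellec & Zhang (2021) compute the variance of Stein's unbiased risk estimate (SURE; Stein, 1981) and derive selection bounds for Lipschitz estimators. The polar map is discontinuous, so those selection bounds do not cover it. General boundary terms in Stein's identity appear in Tibshirani (2015) and Mikkelsen & Hansen (2018). Deledalle et al. (2013) estimate such a term by a kernel for hard thresholding. Our boundary estimate follows that idea and needs, in addition, a variance nearly linear in $r$.

**Online selection and random matrices.** Our weight floor follows the projection method of Herbster & Warmuth (2001) and the shifted entropy of Buchbinder et al. (2012). Aggregating a grid of learning rates is also established (van Erven & Koolen, 2016), as is deriving a martingale tail bound from a regret inequality (Rakhlin & Sridharan, 2017). The singular-value estimate in Appendix A is a rectangular bound of the type in Szarek (1991), extended to arbitrary means by the argument of Perlman & Olkin (1980).

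## 2 Exponential moments of polar scores

Throughout, $m\ge r\ge1$, $d=m-r$ and $N\ge2$. The letters $c,C$ denote positive absolute constants. Set

$$V=m\sum_{l=1}^r\frac1{l+d}+r\log(eT)\,\mathbf 1\{d\le1\}. \tag{4}$$

Then $r\le V\le Cr\log(erT)$. For $d\ge2$ we have $V\le2r\log\frac{em}{d+1}$.

Given the past, the normalized memory $M_{t,i}=(B_{t,i}+a_{t,i}G_t)/(\sigma a_{t,i})$ has the form $M=\Theta+Z$ with $\Theta$ fixed. Write $A=\operatorname{polar}(M)$, and list the singular values in *increasing* order, $s_1<\dots<s_r$. We ignore null events such as ties. The polar divergence, which is the correction used in the source paper, is

$$\kappa(M)=d\sum_l\frac1{s_l}+\sum_{j<l}\frac2{s_j+s_l}.$$

**The square boundary.** For $d=0$, the divergence misses the jump across $\det M=0$. Draw an independent uniform unit vector $y\in\mathbb R^r$ and put

$$\Omega=(M^\top M)^{-1},\qquad \delta_y=(y^\top\Omega y)^{-1/2},\qquad \omega_y=\frac{y^\top\Omega y}{\|\Omega y\|}\le1.$$

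Let $n$ be the least integer with $n!\ge8r^2T^2$. With Legendre polynomials $\mathsf P_k$, define

$$\Psi(z)=\mathbf 1\{|z|\le1\}\sum_{k=0}^n(k+\tfrac12)\mathsf P_k(0)\mathsf P_k(z),\qquad \zeta=2r\,\omega_y\Psi(\delta_y).$$

For $d\ge1$ set $\zeta=0$.

**Lemma 1 (Square boundary term).** *Let $m=r$, let $\varphi$ be the standard normal density, and let $\nu_y$ be a unit normal to the hyperplane $M(y^\perp)$. For every $\Theta$,*

$$\mathbb E\langle Z,A\rangle=\mathbb E\kappa+2r\,\mathbb E\big[\omega_y\,\varphi(\langle\nu_y,\Theta y\rangle)\big]. \tag{5}$$

*Moreover, $|\mathbb E[\langle Z,A\rangle-\kappa-\zeta]|\le1/T$ and $\mathbb E\zeta^2\le CV$.*

**A clipped correction.** For $\lambda>0$ let $f(s)=\min(1,s/\lambda)$, and define

$$\kappa_\lambda=\sum_l\Big[d\frac{f(s_l)}{s_l}+f'(s_l)\Big]+\sum_{j<l}\Big[\frac{f(s_l)+f(s_j)}{s_l+s_j}+\frac{f(s_l)-f(s_j)}{s_l-s_j}\Big]. \tag{6}$$

Put $\lambda_0=1/(12\sqrt V)$, and write $[\,\cdot\,]_b$ for clipping to $[-b,b]$. At temperature $\eta$ we use the correction

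$$k_\eta=\begin{cases}\kappa_{32\eta},&32\eta\ge\lambda_0,\\ \kappa_{\lambda_0}+[\kappa+\zeta-\kappa_{\lambda_0}]_{1/\eta},&32\eta<\lambda_0.\end{cases}$$

Only the score changes. The action remains the exact polar factor.

**Theorem 2 (Uniform score bound).** *There is an absolute constant $C_0\ge1$ such that, for every shape, every $\Theta$ and every $\eta\ge(VT)^{-1/2}$,*

$$\mathbb E\exp\{\pm\eta(\langle Z,A\rangle-k_\eta)\}\le e^{C_0\eta^2V}. \tag{7}$$

*If $d\ge2$, the unmodified correction satisfies, for every $\eta>0$,*

$$\mathbb E\exp\{\eta(\langle Z,A\rangle-\kappa)\}\le e^{C_0\eta^2V}. \tag{8}$$

Thus the SURE error has a sub-Gaussian upper tail when $d\ge2$, although its lower tail is polynomial. The proof applies a Gaussian change of variables to a Lipschitz approximation of the polar map, whose error has small rank with high probability. Appendices B and C prove Lemma 1 and Theorem 2. A predictable isometry satisfies both bounds with zero correction, so it may also be included as a candidate.

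## 3 An oracle without a response term

**Selection at one temperature.** Given scores $u_{t,i}$, start from $w_{0,i}=2/N$ and set

$$w_{t,i}=\max\Big\{\frac1N,\ w_{t-1,i}e^{\eta(u_{t,i}-\nu_t)}\Big\},\qquad q_{t,i}=w_{t,i}-\frac1N,\qquad g_t=\nu_t-\frac1{\eta N}\sum_i\log\frac{w_{t,i}}{w_{t-1,i}}. \tag{9}$$

The scalar $\nu_t$ is the unique solution of $\sum_iw_{t,i}=2$. Hence $q_t$ is a probability vector, and $g_t$ serves as its score.

**Algorithm 1 (Unsplit selection over temperatures).** Fix a confidence parameter $x\ge1$ and put $L=\log(N+1)$. For $0\le j\le\lceil\log_4(TL)\rceil$, let $\eta_j=2^j\sqrt{x/(VT)}$ and take prior probabilities $p_{0,j}\propto2^{-j}$. Put $\alpha=\eta_0/3$. In round $t$:

1. Observe $G_t$ and compute $u^{(j)}_{t,i}=\langle G_t/\sigma,A_{t,i}\rangle-k_{\eta_j}(M_{t,i})$, with a fresh $y$ if $m=r$.
2. Apply (9) at each temperature $\eta_j$ to obtain $q_t^{(j)}$ and $g_t^{(j)}$.
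3. Set $h_{t,j}=g_t^{(j)}-3C_0\eta_jV$ and $p_{t,j}\propto p_{t-1,j}e^{\alpha h_{t,j}}$.
4. With $\bar q_t=\sum_jp_{t,j}q_t^{(j)}$, output either the mixture $P_t=\sum_i\bar q_{t,i}A_{t,i}$ or the isometry $P_t=A_{t,I_t}$, where $I_t\sim\bar q_t$.

Let $\mathcal P_K$ be the set of index paths with at most $K$ constant runs.

**Theorem 3 (Realized-loss oracle).** *For every shape, every bank (2) and every predictable signal, either output satisfies the following with probability at least $1-2e^{-x}$, simultaneously for all $1\le K\le T$:*

$$\boxed{\ \sum_t\mathcal D(S_t,P_t)\le\min_{i_{1:T}\in\mathcal P_K}\sum_t\mathcal D(S_t,A_{t,i_t})+C\sigma\sqrt{VT(K\log N+x)}.\ } \tag{10}$$

*With $x=1$, for every such $K$,*

$$\mathbb E\sum_t\mathcal D(S_t,P_t)\le\mathbb E\min_{i_{1:T}\in\mathcal P_K}\sum_t\mathcal D(S_t,A_{t,i_t})+C\sigma\sqrt{VKT\log N}. \tag{11}$$

The minimum in (11) is inside the expectation, which makes the benchmark stronger than that of (3). Neither a safety action nor a moment condition on $S_t$ is needed. The key step, in Appendix D, is a pathwise inequality from which the current weights and the signal both cancel. Only predictable weights and score errors remain.

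**Corollary 4 (The signed response price).** *Let $m\ge r+2$. For the unchanged algorithm of the source paper, under its assumptions, the summands of (3) satisfy*

$$\mathbb E\Big[\sigma^2\eta_t\chi_t-\frac{\mathrm{KL}(q_t\|\pi_t)}{\eta_t}\,\Big|\,\mathcal F_{t-1}\Big]\le C_0\sigma^2V\eta_t.$$

**Deterministic rounding.** The source paper shows that $\mathcal D(S,\operatorname{polar}Q)\le2\mathcal D(S,Q)$ for every contraction $Q$. Rounding our mixture therefore satisfies (10) and (11) with the right sides doubled.

## 4 Lower bounds and the minimax rate

The *excess risk* of a procedure against a deterministic index path is $\mathbb E\sum_t[\mathcal D(S_t,P_t)-\mathcal D(S_t,A_{t,i_t})]$. Procedures may be randomized and may output any contractions.

**Theorem 5 (Lower bounds with switching).** *Let $m\ge r\ge1$ and $1\le K\le T$.*

*(a) For every $N\ge2$ there is a bank (2) such that every procedure has excess risk at least*

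$$c\sigma\min\{\sqrt{rKT\log N},\ Tr\sqrt m\}$$

*for some deterministic signal and some path in $\mathcal P_K$.*

*(b) Let $T\ge2$ and $\beta\in(0,1)$. Suppose the bank contains the current gradient and the moving average $M_t=\beta M_{t-1}+(1-\beta)G_t$, $M_0=0$. Then every procedure has excess risk at least $c_\beta\sigma\sqrt{rKT}$ for some square-integrable predictable signal and some path in $\mathcal P_K$. The constant $c_\beta>0$ depends only on $\beta$.*

Part (a) extends the testing argument of the source paper's Proposition F.1 by packing whole sequences of actions. For part (b) we construct a random signal for which the memory named by a hidden label is exactly the Bayes action. Both proofs are in Appendix E.

**The rate.** The rule $\operatorname{polar}(G_t)$ loses at most $2\sigma\|Z_t\|_*$ in round $t$, so its total risk is at most $2\sigma Tr\sqrt m$. Combine this with (11) and Theorem 5(a). For $m\ge\max\{r+2,(1+\varepsilon)r\}$, the minimax excess risk for the worst bank is of order

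$$\sigma\min\{\sqrt{rKT\log N},\ Tr\sqrt m\}, \tag{12}$$

with constants depending only on $\varepsilon>0$. For every shape, (12) is correct up to a factor $C\sqrt{\log(erT)}$.

The five-memory bank implemented in the source paper satisfies part (b). For the shapes in (12) and $T\ge2$, the minimax excess risk of that particular bank is therefore of order $\sigma\sqrt{rKT}$.

## 5 Discussion and conclusion

Away from square shapes, selecting among fitted polar memories has the same worst-case order as selecting among actions fixed before the observation. Reusing the gradient costs only a constant factor.

We do not know whether the factor $\sqrt{V/r}$ is necessary for square and nearly square matrices. Our remainder is a worst-case quantity, so the data-dependent expression (3) can be smaller on easy streams. The constants are not optimized, and we report no experiments. Known isotropic Gaussian noise remains an assumption.

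## A Small singular values under an arbitrary mean

**Lemma A.1.** *For every $\Theta$, $1\le l\le r$ and $z>0$,*

$$\mathbb P\{s_l\le z(l+d)/\sqrt m\}\le(4z)^{l(l+d)}.$$

*Proof.* First let $\Theta=0$. The ordered singular values have density

$$\mathcal Z_{m,r}^{-1}\prod_js_j^de^{-s_j^2/2}\prod_{j<k}(s_k^2-s_j^2)_+,\qquad \mathcal Z_{m,r}=2^{mr/2-r}\pi^{-r/2}\prod_{j=1}^r\Gamma(\tfrac j2)\Gamma(\tfrac{d+j}2).$$

Put $p=l+d$. On $\{s_l\le b\}$, bound $s_k^2-s_j^2$ by $s_k^2$ for $j\le l<k$. For $j\le l$, bound $e^{-s_j^2/2}$ by $e^{p/2}e^{-ps_j^2/(2b^2)}$. Integrating the two groups of variables separately gives

$$\mathbb P\{s_l\le b\}\le\Big(\frac{eb^2}p\Big)^{lp/2}\frac{\mathcal Z_{m+l,r-l}\mathcal Z_{p,l}}{\mathcal Z_{m,r}}=\Big(\frac{eb^2}p\Big)^{lp/2}\prod_{j=1}^l\frac{\mathbb E\chi_{r-l+j}^p}{\mathbb E\chi_j^p},$$

where $\chi_k$ is a chi variable with $k$ degrees of freedom. Each numerator is at most $(r+p)^{p/2}\le(2m)^{p/2}$. By Stirling's lower bound, each denominator is at least $\mathbb E\chi_1^p\ge(p/e)^{p/2}$. The probability is therefore at most $(e\sqrt{2m}\,b/p)^{lp}$, and $e\sqrt2<4$.

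For general $\Theta$, the likelihood ratio of the singular values is

$$e^{-\|\Theta\|_F^2/2}\,\mathbb E_{U,O}\exp\langle\Theta,U\operatorname{diag}(s)O^\top\rangle,$$

with independent Haar frames $U,O$. It is convex and even in each $s_j$, hence nondecreasing on the positive orthant. The central density is log-supermodular, since each factor $(s_k^2-s_j^2)_+$ is. The FKG inequality states that nondecreasing functions are nonnegatively correlated under such a density (Karlin & Rinott, 1980). So the shift cannot increase the probability of the decreasing event $\{s_l\le b\}$. ∎

Define

$$\ell=\max\Big\{l:s_l\le\frac{l+d}{12\sqrt m}\Big\},\qquad W=\ell(\ell+d),$$

with $\ell=0$ if the set is empty. Lemma A.1 gives

$$\mathbb Ee^W\le\sum_{k\ge0}(e/3)^k<11. \tag{A.1}$$

We will also use

$$km\le r(k+d)\quad(0\le k\le r),\qquad\text{and hence}\qquad \ell\sqrt m\le\sqrt{rW}. \tag{A.2}$$

## B The square boundary

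*Proof of Lemma 1.* **The identity.** Complete $y$ to an orthonormal basis and use it as column coordinates, so that $y=e_j$. Condition on the other columns $M_{-j}$. Write $Me_j=M_{-j}v+z\nu_y$. Then $z\sim N(c_y,1)$, with $c_y=\langle\nu_y,\Theta y\rangle$, and $z$ is independent of $v$.

Let $w$ have $j$th coordinate one and remaining coordinates $-v$. Block inversion gives

$$\Omega=\Omega_0+z^{-2}ww^\top,$$

where $\Omega_0$ is $(M_{-j}^\top M_{-j})^{-1}$ padded with zeros. Thus $\delta_y=|z|$, and $\omega_y=1/\|w\|$ does not depend on $z$. Since $A=M\Omega^{1/2}$,

$$\langle\nu_y,Ae_j\rangle=\operatorname{sign}(z)\big[(z^2\Omega_0+ww^\top)^{1/2}\big]_{jj}\longrightarrow\pm\omega_y\qquad(z\to0^\pm).$$

The square polar differential is symmetric, with nonzero eigenvalues $2/(s_k+s_l)$, $k<l$. By interlacing, its norm is at most $2/s_{\min}(M_{-j})$; for $r=1$ it vanishes. So $Me_j\mapsto Ae_j$ is Lipschitz on each of the half-spaces $z>0$ and $z<0$. Integration by parts on each gives

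$$\mathbb E\langle Ze_j,Ae_j\rangle=\mathbb E\operatorname{div}_{Me_j}(Ae_j)+2\,\mathbb E[\omega_y\varphi(c_y)].$$

The partial divergences are nonnegative and sum to $\kappa$. This is integrable by Lemma A.1, because $\kappa\le r^2/s_2$ for $r\ge2$. Sum over $j$ and average over a Haar basis to obtain (5).

**Bias.** The kernel $\Psi$ is even. Legendre orthogonality gives $\int\Psi p=p(0)$ for every polynomial $p$ of degree at most $n$. Since $\mathsf P_k(0)^2\le1/(k+1)$, we have $\|\Psi\|_2^2\le n+1$ and $\|\Psi\|_1\le\sqrt{2(n+1)}$.

Fourier inversion gives $\|\varphi^{(k)}\|_\infty\le\sqrt{k!}$. By Taylor's theorem,

$$\Big|\int\Psi(z)\varphi(z-c_y)\,dz-\varphi(c_y)\Big|\le\frac{\sqrt{2(n+1)}}{\sqrt{(n+1)!}}\le\frac1{2rT}.$$

Multiplying by $2r\omega_y\le2r$ proves the bias bound.

**Second moment.** For $|b|\le1$,

$$\mathbb P\{|z|\le2\mid y,M_{-j},v\}\ge\varphi(b-c_y)\int_{-1}^1e^{-u^2/2}\cosh(u(b-c_y))\,du\ge\varphi(b-c_y).$$

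Consequently,

$$\mathbb E\zeta^2\le4r^2(n+1)\,\mathbb E\big[\omega_y^2\mathbf 1\{y^\top\Omega y\ge1/4\}\big]. \tag{B.1}$$

Let $y_l$ now be the coordinates of $y$ in the right singular basis of $M$. They form a uniform unit vector independent of $s$. Put $\tau_k=\sum_{l\ge k}y_l^2/s_l^2$, so that $\tau_1=y^\top\Omega y$. On $\{\tau_1\ge1/4\}$, let $k^*$ be the last index with $\tau_{k^*}>1/8$. Cauchy–Schwarz gives

$$\frac{\tau_1}2\le\sum_{l\le k^*}\frac{y_l^2}{s_l^2}\le\Big(\sum_{l\le k^*}y_l^2\Big)^{1/2}\|\Omega y\|.$$

On this event, therefore, $\omega_y^2\le4\sum_ky_k^2\mathbf 1\{\tau_k>1/8\}$.

Lemma A.1 gives $\|s_l^{-2}\|_{L^3}\le Cr/l^2$ for $l\ge3$. Also $\|y_l^2\|_{L^3}\le C/r$. For $k\ge3$ it follows that $\|\tau_k\|_{L^3}\le C/k$, and Hölder's inequality gives

$$\mathbb E\big[y_k^2\mathbf 1\{\tau_k>1/8\}\big]\le64\|y_k^2\|_{L^3}\|\tau_k\|_{L^3}^2\le\frac C{rk^2}.$$

The terms $k=1,2$ are each at most $1/r$. So (B.1) is at most $Cr(n+1)\le Cr\log(erT)\le CV$. ∎

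## C Proof of the score bounds

Define

$$X_\lambda=\langle Z,A\rangle-\kappa_\lambda,\qquad H_\lambda=\sum_l\frac{l+d}{(s_l\vee\lambda)^2},\qquad \Xi_\lambda=|X_\lambda|+2\lambda H_\lambda.$$

**Lemma C.1.** *For every $\Theta$ and $\lambda>0$, $\ \mathbb Ee^{\lambda\Xi_\lambda/8}\le6e^{89\lambda^2V}$.*

*Proof.* Splitting the sum defining $H_\lambda$ at $\ell$ gives

$$\lambda^2H_\lambda\le W+144\lambda^2V. \tag{C.1}$$

Let $F(M)$ apply $f$ to the singular values of $M$. It is the Frobenius projection of $M/\lambda$ onto the operator-norm unit ball, so it is $1/\lambda$-Lipschitz. Almost everywhere, its Jacobian $J$ is symmetric and its eigenvalues are the individual terms of (6), with $f(s_l)/s_l$ repeated $d$ times. This is the standard spectral differential (see Candès et al., 2013).

By concavity of $f$, each eigenvalue whose larger index is $l$ is at most $1/(s_l\vee\lambda)$, except the quotients of sums, which are at most twice that. Hence $\operatorname{tr}J=\kappa_\lambda$ and $\operatorname{tr}J^2\le5H_\lambda$.

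For $h=\pm\lambda/2$, the map $z\mapsto z-hF(\Theta+z)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral shows that

$$\mathcal E_\pm=\det(I-hJ)\exp\{h\langle Z,F\rangle-h^2\|F\|_F^2/2\}$$

has mean one. Since $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$,

$$\lambda|\langle Z,F\rangle-\kappa_\lambda|\le2\log(\mathcal E_++\mathcal E_-)+\tfrac14\lambda^2r+\tfrac52\lambda^2H_\lambda. \tag{C.2}$$

The residual $A-F$ is a contraction of rank $k=\#\{l:s_l<\lambda\}$. If $k\le\ell$, then $k\sqrt m\le\sqrt{rW}$. If $k>\ell$, then $k+d<12\lambda\sqrt m$, and (A.2) gives $k\sqrt m\le12\lambda r$.

Let $\rho$ be the Frobenius distance from $Z$ to $\{\|\cdot\|_{\rm op}\le4\sqrt m\}$. This set has probability at least $1/2$, because $\mathbb E\|Z\|_{\rm op}\le2\sqrt m$. Gaussian concentration gives $\mathbb P\{\rho>u\}\le e^{-u^2/2}$, so $\mathbb Ee^{\rho^2/4}\le2$. Moreover,

$$\lambda|\langle Z,A-F\rangle|\le4\lambda k\sqrt m+\lambda\rho\sqrt r\le57\lambda^2r+W/2+\rho^2/4. \tag{C.3}$$

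Combining (C.1)–(C.3),

$$\lambda\Xi_\lambda\le2\log(\mathcal E_++\mathcal E_-)+5W+\rho^2/4+706\lambda^2V.$$

Divide by eight and exponentiate. Hölder's inequality with exponents $4,8/5,8$ and (A.1) finish the proof, since $2^{3/8}11^{5/8}<6$. ∎

**Lemma C.2.** *Almost surely,*

$$-2\lambda H_\lambda\le\kappa-\kappa_\lambda\le\sum_{l:s_l<\lambda}\frac{d+2l-2}{s_l}.$$

*Proof.* A single index $l$ contributes zero to the difference if $s_l>\lambda$, and a number in $[-1/\lambda,d/s_l]$ otherwise. A pair $j<l$ contributes zero if $s_j>\lambda$, and a number in $[-2/\lambda,2/s_l]$ if $s_l<\lambda$. If $s_j<\lambda<s_l$, the pair contributes

$$-\frac{1-f(s_j)}{s_l-s_j}\cdot\frac{2s_j}{s_j+s_l}\in[-2\lambda/s_l^2,\,0].$$

Add these contributions. ∎

*Proof of Theorem 2.* **Large temperatures.** Suppose $\lambda=32\eta\ge\lambda_0$. Both $|X_\lambda|$ and $\langle Z,A\rangle-\kappa$ are at most $\Xi_\lambda$, by Lemma C.2. Lemma C.1 gives (7) and (8), because $\lambda^2V\ge1/144$ absorbs its factor six.

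**The remainder at small temperatures.** Now let $32\eta<\lambda_0$. Fix $\lambda=\lambda_0$ and drop it from $X,H,\Xi$. Lemma C.1 gives

$$\mathbb E[\Xi^2e^{2\eta\Xi}]\le CV. \tag{C.4}$$

Put $Y=\kappa+\zeta-\kappa_{\lambda_0}$. Since $m\le r(d+1)$, we have $\lambda_0\le(d+1)/(12\sqrt m)$. Thus $s_l<\lambda_0$ implies $l\le\ell$. By Lemma C.2 and (A.2), $|Y|\le Y_1+Y_2$, where

$$Y_1=\frac d{s_1}\mathbf 1\{s_1<\lambda_0\},\qquad Y_2=\Xi+2R\sqrt{rW}+|\zeta|,\qquad R=\max_{l\ge2}\frac{l+d}{s_l\sqrt m},$$

and $R=0$ if $r=1$.

Lemma A.1 gives $\mathbb P\{R>u\}\le2(4/u)^4$ for $u\ge8$, so $\mathbb ER^3\le C$. Hölder's inequality and (A.1) give $\mathbb E[WR^2]\le C$. With (C.4) and Lemma 1, this yields $\mathbb EY_2^2\le CV$.

If $d=0$, then $Y_1=0$. Otherwise Lemma A.1 gives

$$\mathbb P\{Y_1>u\}\le\min\{1/3,\ 4\sqrt m/u\}^{d+1}.$$

For $d\ge2$, integration gives $\mathbb EY_1^2\le C3^{-d}m\le Cr$. For $d=1$ the tail is at most $32r/u^2$. In that case, when $1/\eta\le\sqrt{VT}$,

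$$\mathbb E(Y_1\wedge\eta^{-1})^2\le V+32r\log T\le CV,\qquad \mathbb E\big(Y_1-\tfrac1{2\eta}\big)_+\le64\eta r.$$

Use $(u-b)_+\le u^2/b$ for the square-integrable terms. For every $d$ and $\eta\ge(VT)^{-1/2}$, the clipped variable $\bar Y=[Y]_{1/\eta}$ then satisfies

$$\mathbb E\bar Y^2\le CV,\qquad \mathbb E|Y-\bar Y|\le C\eta V. \tag{C.5}$$

**Centering.** For $d\ge1$ we have $\mathbb E(X-Y)=\mathbb E[\langle Z,A\rangle-\kappa]=0$, as in Lemma 1 of the source paper. Indeed, apply Stein's identity to the Lipschitz map $F$ and let $\lambda\downarrow0$, using the integrable bound $0\le\kappa_\lambda\le2mr/s_1$. For $d=0$, Lemma 1 gives $|\mathbb E(X-Y)|\le1/T\le\eta V$. In both cases $|\mathbb E(X-\bar Y)|\le C\eta V$.

**Conclusion.** For $a\in\mathbb R$ and $b\le1$,

$$e^{a+b}\le1+a+b+2a^2e^{2|a|}+2b^2. \tag{C.6}$$

To see this, expand $e^{a+b}-1-a-b$ as $(e^a-1-a)+(e^b-1-b)+(e^a-1)(e^b-1)$ and bound each term. Take $a=\pm\eta X$ and $b=\mp\eta\bar Y$. By (C.4), (C.5) and the centering bound, the expectation is at most $1+C\eta^2V$. This proves (7).

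For (8), take $a=\eta(X+Y_-)$ and $b=-\eta Y_+$. Lemma C.2 gives $|a|\le\eta\Xi$. Since $d\ge2$, we have $\mathbb EY^2\le CV$ and $\mathbb E(a+b)=0$, with no lower restriction on $\eta$. Apply (C.6) again. ∎

## D Pathwise inequalities and the oracle

**Lemma D.1.** *Run (9) on arbitrary real scores $u_{t,i}=\theta_{t,i}+\xi_{t,i}$. For every path in $\mathcal P_K$,*

$$\sum_tu_{t,i_t}\le\sum_tg_t+KL/\eta. \tag{D.1}$$

*Suppose also that $\theta,\xi$ are adapted and that $\mathbb E[e^{\pm\eta\xi_{t,i}}\mid\mathcal F_{t-1}]\le e^{C_0\eta^2V}$ for all $t,i$. Then, for $0<\alpha\le\eta/3$,*

$$\mathbb E\Big[\sum_iq_{t,i}e^{\alpha(g_t-3C_0\eta V-\theta_{t,i})}\,\Big|\,\mathcal F_{t-1}\Big]\le1. \tag{D.2}$$

*Proof.* The update gives $\eta(u_{t,i}-\nu_t)\le\log(w_{t,i}/w_{t-1,i})$. All weights lie in $[1/N,1+1/N]$, so this telescopes to at most $L$ on each run. By concavity,

$$\eta\sum_t(\nu_t-g_t)=\frac1N\sum_i\log\frac{Nw_{T,i}}2\le0.$$

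This proves (D.1).

For (D.2), fix $t$ and put

$$a=\frac12\sum_iw_{t-1,i}e^{\eta\xi_{t,i}},\qquad b=\frac1N\sum_i\frac{w_{t-1,i}}{w_{t,i}}e^{\eta\xi_{t,i}},\qquad \bar\xi=\frac1N\sum_i\xi_{t,i}.$$

Whenever $q_{t,i}>0$, the floor is inactive and $e^{\eta\nu_t}=e^{\eta u_{t,i}}w_{t-1,i}/w_{t,i}$. Hence

$$\sum_iq_{t,i}e^{\eta(\nu_t-\theta_{t,i})}=2a-b\le a^2/b.$$

The arithmetic–geometric mean inequality gives $b\ge e^{\eta(\bar\xi+g_t-\nu_t)}$. Therefore

$$\sum_iq_{t,i}e^{\eta(g_t-\theta_{t,i})}\le a^2e^{-\eta\bar\xi}. \tag{D.3}$$

Both $a$ and $e^{-\eta\bar\xi}$ have conditional mean at most $e^{C_0\eta^2V}$. For the first, $w_{t-1}/2$ is a predictable probability vector. For the second, use convexity. By Jensen's and Hölder's inequalities,

$$\mathbb E\Big[\sum_iq_{t,i}e^{\eta(g_t-\theta_{t,i})/3}\,\Big|\,\mathcal F_{t-1}\Big]\le\mathbb E\big[a^{2/3}e^{-\eta\bar\xi/3}\mid\mathcal F_{t-1}\big]\le e^{C_0\eta^2V}.$$

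This is (D.2) for $\alpha=\eta/3$. Jensen's inequality gives it for smaller $\alpha$. ∎

*Proof of Theorem 3.* Include the past auxiliary draws in the filtration. Put $\theta_{t,i}=\langle S_t/\sigma,A_{t,i}\rangle$ and $\xi^{(j)}_{t,i}=u^{(j)}_{t,i}-\theta_{t,i}$. By Theorem 2, Lemma D.1 applies at every temperature. Fix $z\ge0$.

**The selected gain.** Define $\mu_t$ by $p_{t,j}=p_{t-1,j}e^{\alpha(h_{t,j}-\mu_t)}$. Then

$$\sum_i\bar q_{t,i}e^{\alpha(\mu_t-\theta_{t,i})}=\sum_jp_{t-1,j}\sum_iq^{(j)}_{t,i}e^{\alpha(h_{t,j}-\theta_{t,i})}$$

has conditional mean at most one, by (D.2). So $\exp\{\alpha\sum_{s\le t}(\mu_s-\langle S_s/\sigma,P_s\rangle)\}$ is a supermartingale for the sampled output. By convexity, it is also one for the mixture. With probability at least $1-e^{-z}$,

$$\sum_t\mu_t\le\sum_t\langle S_t/\sigma,P_t\rangle+z/\alpha. \tag{D.4}$$

Since $p_{T,j}\le1$ and $p_{0,j}\ge2^{-j-1}$, we have $\sum_th_{t,j}\le\sum_t\mu_t+(j+1)/\alpha$. With (D.1), every $j$ and every path in $\mathcal P_K$ satisfy

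$$\sum_tu^{(j)}_{t,i_t}\le\sum_t\mu_t+\frac{KL}{\eta_j}+3C_0\eta_jVT+\frac{j+1}\alpha. \tag{D.5}$$

**The comparator's error.** For the analysis only, run (9) at temperature $\eta_j$ on the scores $-\xi^{(j)}_{t,i}$, and call its output score $\tilde g_t$. Applying (D.2) with $\theta=0$ shows that

$$\sum_t\tilde g_t\le3C_0\eta_jVT+(z+j+1)/\alpha$$

except with probability $e^{-z-j-1}$. Apply (D.1) and take a union bound over $j$. With probability at least $1-e^{-z}$, for all $j$, all $K$ and all paths in $\mathcal P_K$,

$$-\sum_t\xi^{(j)}_{t,i_t}\le\frac{KL}{\eta_j}+3C_0\eta_jVT+\frac{z+j+1}\alpha. \tag{D.6}$$

**The temperature.** Adding (D.4)–(D.6), the excess loss divided by $\sigma$ is at most

$$\frac{2KL}{\eta_j}+6C_0\eta_jVT+\frac{2(z+j+1)}\alpha.$$

Choose the least $j\ge0$ with $4^jx\ge KL$. It belongs to the grid and satisfies $2^j\sqrt x\le2\sqrt{KL+x}$. Since $j+1\le2^j$, the last display is at most

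$$C\sqrt{VT}\big(\sqrt{KL+x}+z/\sqrt x\big).$$

Taking $z=x$ proves (10). Taking $x=1$ and integrating the tail bound $2e^{-z}$ proves (11). ∎

*Proof of Corollary 4.* Let $\xi_{t,i}=\langle Z_t,A_{t,i}\rangle-\kappa(M_{t,i})$, with zero correction for the predictable safety action. Theorem 2 of the source paper states that $\sigma^2\eta_t\chi_t$ and $\sigma\sum_iq_{t,i}\xi_{t,i}$ have the same conditional mean. The Gibbs variational inequality gives

$$\sigma\sum_iq_{t,i}\xi_{t,i}-\frac{\mathrm{KL}(q_t\|\pi_t)}{\eta_t}\le\frac1{\eta_t}\log\sum_i\pi_{t,i}e^{\sigma\eta_t\xi_{t,i}}.$$

Both $\pi_t$ and $\eta_t$ are predictable. Jensen's inequality and (8) complete the proof. ∎

## E Proofs of the lower bounds

By scaling, take $\sigma=1$. Put $\gamma=\mathbb E\|Z\|_*/r$. The diagonal of a QR factorization gives $r\gamma\ge\sum_{l=1}^r\mathbb E\chi_{l+d}$. Since $\mathbb E\chi_k\ge\sqrt{k/2}$ and $l+d\ge lm/r$,

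$$\gamma\ge\sqrt{2m}/3. \tag{E.1}$$

*Proof of Theorem 5(a).* **A packing.** The matrix $U=\operatorname{polar}(Z)$ is a Haar isometry, and $\mathbb E[Z\mid U]=\gamma U$. For a fixed isometry $P$, Jensen's inequality gives $\mathbb Ee^{u\gamma\langle U,P\rangle}\le e^{u^2r/2}$.

Let $n=\lfloor T/K\rfloor$. For independent Haar isometries $U_t$ and fixed isometries $P_t$, Chernoff's bound and (E.1) give

$$\mathbb P\Big\{\sum_{t\le n}\langle U_t,P_t\rangle>nr/2\Big\}\le e^{-nmr/36}.$$

Greedy selection therefore produces $N'=\min\{N,\lceil e^{nmr/36}\rceil\}\ge2$ sequences $(U_{t,i})_{t\le n}$ of isometries with pairwise squared Frobenius distance at least $nr$.

**Testing.** Take $K$ blocks of length $n$. In each block draw an independent uniform label $v\le N'$, and set $S_t=aU_{t,v}$ with $a^2=\log N'/(4nr)$. Set $S_t=0$ in the leftover rounds.

Decode a block's label by the sequence nearest to the procedure's outputs in that block. Let $p$ be the success probability. The other blocks are independent of this label. Comparing with pure noise in this block, data processing gives

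$$\mathrm{kl}(p,1/N')\le a^2nr/2=\tfrac18\log N',$$

where $\mathrm{kl}$ is binary relative entropy. On the other hand, $\mathrm{kl}(3/4,1/N')>\frac18\log N'$. For $N'=2$ its value exceeds $0.13$, and for $N'\ge3$ it is at least $\frac34\log N'-0.57$. Hence $p<3/4$.

A decoding error forces $\sum_t\|P_t-U_{t,v}\|_F^2\ge nr/4$. Also $\mathcal D(aU,P)\ge\frac a2\|P-U\|_F^2$ for every contraction $P$. So the total expected loss is at least

$$\frac{Kanr}{32}=\frac K{64}\sqrt{nr\log N'}\ge c\min\{\sqrt{rKT\log N},\ Tr\sqrt m\}.$$

**The bank.** Take $a_{t,i}=1$ and $B_{t,i}=\Lambda U_{t,i}$ within each block, repeating candidates if $N'<N$. As $\Lambda\to\infty$, the risk of the path that follows the labels tends to zero by bounded convergence. The lower bound above does not depend on $\Lambda$. Fix $\Lambda$ large. For each procedure, some label sequence has at least the average excess risk. ∎

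*Proof of Theorem 5(b).* **The signal.** Partition time into $K$ nonempty blocks of length at most $2T/K$. Give each an independent fair bit, and let $v_t$ be the bit of the block containing $t$. Draw independent standard Gaussian matrices $W_t$ in advance. For a small $\epsilon\le(1-\beta)/2$ depending only on $\beta$, set

$$B_t=\sum_{k=1}^{t-1}\beta^kG_{t-k},\qquad S_t=\tau v_tB_t+\sqrt\tau\,W_t,\qquad \tau=\epsilon\sqrt{\frac K{Tmr}}\le\epsilon.$$

The two memories have actions $\operatorname{polar}(G_t)$ and $\operatorname{polar}(G_t+B_t)$.

Given $v$, we have $G_t=\tau v_tB_t+\sqrt{1+\tau}\,Z'_t$ with independent standard Gaussian innovations $Z'_t$. Gaussian conditioning gives

$$\mathbb E[S_t\mid v,G_{1:T}]=\frac\tau{1+\tau}(G_t+v_tB_t).$$

Put $w_t=\mathbb P\{v_t=1\mid G_{1:T}\}$ and $\phi_t(w)=\|G_t+wB_t\|_*$. The memory indexed by $v_t$ has expected gain $\frac\tau{1+\tau}\mathbb E\phi_t(v_t)$. By norm duality, any procedure has expected gain at most $\frac\tau{1+\tau}\mathbb E\phi_t(w_t)$. The average excess risk is therefore at least

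$$\frac\tau{1+\tau}\sum_t\mathbb E\Delta_t(w_t),\qquad \Delta_t(w)=w\phi_t(1)+(1-w)\phi_t(0)-\phi_t(w). \tag{E.2}$$

**The gap at equal weights.** Given $v$, the $mr$ entry processes are independent, identically distributed, centered Gaussian processes. Induction shows that each entry of $G_t$ has $L^2$ norm at most three. It follows that each entry of $G_t-Z'_t$ has $L^2$ norm at most $C_\beta\tau$. Thus, for fixed $w\in[0,1]$,

$$\mathbb E\phi_t(w)=r\gamma\Big(\sqrt{1+w^2x_t}+O_\beta(\tau)\Big),\qquad x_t=\sum_{k=1}^{t-1}\beta^{2k}.$$

For $t\ge2$, $x_t$ lies in $[\beta^2,(1-\beta^2)^{-1}]$. Strict convexity in $w$ and (E.1) give $\mathbb E\Delta_t(1/2)\ge c_\beta r\sqrt m$ when $\epsilon$ is small. We also have $\mathbb E\|B_t\|_*^2\le r\,\mathbb E\|B_t\|_F^2\le C_\beta r^2m$.

**Information about the bits.** Comparing with pure noise and using the chain rule,

$$I(v;G_{1:T})\le\frac12\sum_t\Big[\tau^2\mathbb E\|B_t\|_F^2+mr\big(\tau-\log(1+\tau)\big)\Big]\le C_\beta\epsilon^2K.$$

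The bits are independent, so their individual mutual informations with $G_{1:T}$ sum to at most this quantity. Pinsker's inequality and the bound on block lengths give $\sum_t\mathbb E(w_t-1/2)^2\le C_\beta\epsilon^2T$.

The function $\Delta_t$ is $2\|B_t\|_*$-Lipschitz. By Cauchy–Schwarz,

$$\sum_t\mathbb E\Delta_t(w_t)\ge r\sqrt m\,\big[c_\beta(T-1)-C_\beta\epsilon T\big].$$

For small $\epsilon$, (E.2) is therefore at least $c'_\beta\tau Tr\sqrt m=c'_\beta\epsilon\sqrt{rKT}$.

Some realization of $(v,W_{1:T})$ has at least this excess risk. For that realization the index path is deterministic and belongs to $\mathcal P_K$. The signal $S_t$ is an affine function of past observations, so it is predictable and square integrable. ∎
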